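\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FNR}{\mathrm{FNR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hS}{\widehat{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Optimal Federated Variable Selection for Tail Index Regression:
False Discovery Rate Control\\ Beyond the Reach of Valid $p$-Values}
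\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Tail index regression is used to find the covariates that make a response heavy-tailed. We determine how weak their effects can be if they are still to be found. There are $K$ clients with $N$ observations each and unrestricted client-specific coefficients. The covariates are sub-Gaussian and well conditioned, their dimension is $p\le N^{1-\eta}$, $K$ is at most polynomial in $N$, and the tails are of Hall type with second-order parameter $\rho$. Suppose that $s\le p/2$ covariates are active. The smallest effect size at which the false discovery and false negative rates can sum to at most $\gamma\in[1/p,1/9]$ has the exact order
$h^{-1/2}\{h\psi/(KN)\}^{\rho/(2\rho+1)}$, where $h=\lceil\gamma s\rceil$.
Here $\psi\asymp\log(ep/h)$ for effects averaged over clients, and $\psi\asymp\log(ep/h)+\sqrt{K\log(ep/h)}$ for client-specific effects and for differences between clients. Given $\rho$ and the constants of the model, a one-round polynomial-time algorithm attains this boundary without knowing $s$. The boundary decreases polynomially in the number of signals, whereas tests that are valid for single covariates cannot go below $(KN)^{-\rho/(2\rho+1)}$. For bounded $K$ and $s\gg(\log p)^{2\rho}$, the active set can therefore be recovered almost perfectly in configurations where every valid $p$-value has trivial power. For averaged effects and fixed $\gamma$, we also find, up to a logarithmic factor, the cost of knowing only a range for $\rho$.
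\end{abstract}
\noindent{\bf Keywords}: Heterogeneous data; Hall class; multiple testing; minimax lower bound; threshold selection.

\section{Introduction}

The tail index of a loss distribution determines how often very large losses occur. Tail index regression \citep{WT09} lets it depend on covariates $x\in\R^p$ through $\alpha(x)=\exp(x^\top\theta)$. When $p$ is large, the main product of such an analysis is a list of the covariates that affect the tail. When several institutions hold data, one also wants a list of the covariates whose effects differ between them.

\citet{GPZC26} recently introduced a personalized federated version of this model. They estimate client-specific coefficients with sparsity and fusion penalties, and declare covariates significant with debiased $p$-values. As is customary in extreme value statistics, their theory places the threshold so high that the error of the Pareto approximation is negligible for each coefficient. This discards most of the data. It is known to be unavoidable for a single tail index: with $N$ observations and second-order parameter $\rho$, the best rate is $N^{-\rho/(2\rho+1)}$ \citep{HW84}. It is natural to expect that effects much smaller than this cannot be discovered.

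We show that they can. The reason is that the coefficients share one bias budget. If a fraction $u$ of the observations is kept, the error of the Pareto approximation is a function of $x$ of size $u^\rho$. Its projection on the covariates has \emph{Euclidean norm} $O(u^\rho)$, however large $p$ is. Thus the bias can imitate an effect of size $a$ in only $O(u^{2\rho}/a^2)$ coordinates. A long list of discoveries can absorb that many mistakes. The threshold should therefore be lowered as discoveries accumulate, and each lowering reveals weaker effects.

We turn this observation into a sharp theory for $K$ clients with $N$ observations each. Throughout, the covariates are sub-Gaussian and well conditioned, $p\le N^{1-\eta}$, and $K$ is at most polynomial in $N$. The dimension may far exceed the number of exceedances. The coefficients need not be sparse, bounded or grouped across clients.

First, we find the selection boundary. Let $s\le p/2$ covariates be active. For $1/p\le\gamma\le1/9$, the smallest effect size that allows the false discovery rate (FDR) and the false negative rate (FNR) to sum to at most $\gamma$ has the order
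\begin{equation}\label{eq:intro}
\frac1{\sqrt h}\left\{\frac{h\,\big(\Lambda+\sqrt{d\Lambda}\big)}{KN}\right\}^{\rho/(2\rho+1)},
\qquad h=\lceil\gamma s\rceil,\quad \Lambda=\log(ep/h).
\end{equation}
Here $d=1$ for effects averaged over clients, $d=K$ for effects on any client, and $d=K-1$ for differences between clients. The upper and lower bounds match up to constants, and exact recovery corresponds to $h=1$. In Gaussian selection problems, relaxing exact recovery to FDR control improves only a logarithmic factor. Here it gains the power $h^{1/(4\rho+2)}$. Given $\rho$ and the constants of the model, a polynomial-time algorithm with one round of communication attains \eqref{eq:intro} without knowing $s$ or the effect size.

Second, we prove that valid $p$-values cannot deliver this gain. A rule that controls the type I error of each covariate over the model has trivial power below $(KN)^{-\rho/(2\rho+1)}$, for any number of signals and even at exact Pareto tails. This covers the procedure of \citet{BH95} applied to any valid $p$-values, and every rule with familywise error control. For example, take $K=1$, $\rho=1$, $s\asymp\sqrt N$ and $\gamma$ fixed. Such rules need effects of order $N^{-1/3}$, while \eqref{eq:intro} is $N^{-5/12}$ up to a logarithm.

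Third, we treat unknown $\rho$ for averaged effects and fixed $\gamma$. If it is known only that $\rho\in[\rho_0,\rho_1]$, the boundary acquires one further term, which we determine up to a logarithmic factor. This term does not affect the rate when $s\ge(KN)^{1/(1+\rho_0)}\log^6N$.

\subsection{Related works}

The closest papers are \citet{GPZC26} and \citet{STW24}. The latter develops penalized estimation and debiased inference for one sample whose tail is exactly Pareto above the threshold. \citet{CZ26} obtain results of this kind for a model in which covariates change the scale of the tail. These papers give upper bounds and coefficient-wise limit theorems under sparsity, and do not determine a selection boundary. The first two assume that the covariates stay well conditioned above a common threshold, which \citet{Y25} shows can fail as the threshold grows. We avoid this assumption by fitting covariate-dependent thresholds with quantile regression, an established device \citep{NJ11}.

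For a single tail index, the limits of estimation and inference are studied by \citet{HW84}, \citet{D01}, \citet{CK14} and \citet{SW24}. \citet{Z26} obtains shorter intervals by specifying the form of the leading bias term. Our gain needs no such specification. Our least favorable distributions refine the spliced tails of \citet{HW84}, and are combined with the mixture method described by \citet{IS03}.

The risk $\FDR+\FNR$ is standard in sequence models \citep{AC17,RRJW20,ACR24}, and terms of the form $\Lambda+\sqrt{d\Lambda}$ are familiar from Gaussian group selection \citep{BMNT23}. \citet{A22} observed that FDR control needs tests to be valid only on average. That a bound on the total squared bias yields coverage at most points is known in nonparametric regression \citep{W83,CLM14}. What we add is the coupling of the threshold to the number of discoveries, the sharp boundary, and the proof that individually valid tests fall polynomially short of it. Our local estimator borrows higher-order bias correction from \citet{RLTV08} and \citet{KV18}, and the combination of levels from multi-index Monte Carlo \citep{HNT16}. Section~\ref{sec:adapt} uses loss estimation on independent data, as in \citet{RV06}.

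Section~\ref{sec:model} sets out the model and the local estimator. Section~\ref{sec:theory} contains the main results and the algorithm. Section~\ref{sec:adapt} treats unknown $\rho$. All proofs are in the supplementary material that follows Section~\ref{sec:conclusion}.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $t_+=t\vee0$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_{L^r}=(\E|X|^r)^{1/r}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on the fixed quantities $(A,\rho_0,\rho_1,\eta,D)$ below, and all results hold for $N$ larger than such a constant. The symbol $\ell_N$ denotes a factor $(\log N)^C$, again with changing $C$.

\section{Model and local estimation}\label{sec:model}

Client $k\in[K]$ holds $N$ independent copies of a pair $(x,y)\in\R^p\times\R$. Clients are independent and may have different distributions. Fix $A\ge2$, $0<\rho_0\le\rho_1<\infty$, $\eta\in(0,1)$ and $D>0$. Let $\rho\in[\rho_0,\rho_1]$ and $q=2+1/\rho$, so that $1/q=\rho/(2\rho+1)$.

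\begin{assumption}\label{as:model}
On every client $k$:
(i) for all unit vectors $u$, $\E(u^\top x)^2\ge1/A$ and $\E\exp\{(u^\top x)^2/A^2\}\le2$;
(ii) there are $\theta_k\in\R^p$ and a function $c_k$ with values in $[1/A,A]$ such that, with $\alpha_k(x)=\exp(x^\top\theta_k)$,
\[
\big|t^{\alpha_k(x)}\,\bbP(y>t\mid x)-c_k(x)\big|\le A\,t^{-\rho\alpha_k(x)}\qquad\text{for all }t\ge1 .
\]
\end{assumption}

\begin{assumption}\label{as:size}
$9\le p\le N^{1-\eta}$ and $1\le K\le N^D$.
\end{assumption}

Let $\cP(\rho)$ be the set of joint distributions satisfying Assumption~\ref{as:model}. These classes decrease in $\rho$. The Hall class of \citet{GPZC26}, with tail indices at most $\overline\alpha$ and second-order exponents at least $\underline\beta$, satisfies (ii) with $\rho=\underline\beta/\overline\alpha$ and a suitable $A$. The functions $c_k$ are unknown and need not be smooth.

\medskip\noindent\textbf{The selection problem.}
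Let $\theta_{\cdot j}=(\theta_{1j},\dots,\theta_{Kj})^\top$. The effect size of covariate $j$ and the active set are
\[
\mu_j=K^{-1/2}\|\Pi\theta_{\cdot j}\|,\qquad S=\{j:\mu_j>0\},
\]
where $\Pi$ is one of the following orthogonal projections, of rank $d$.
\begin{center}
\begin{tabular}{lll}
$\Pi$ & $d$ & covariate $j$ is active if\\\hline
$\ind\ind^\top/K$ & $1$ & its average effect over clients is nonzero\\
$I$ & $K$ & it affects the tail on some client\\
$I-\ind\ind^\top/K$ & $K-1$ & its effect differs between clients ($K\ge2$)
\end{tabular}
\end{center}
The third choice asks which coefficients must not be fused. A single data set is the case $K=d=1$. For a selection rule $\hS\subseteq[p]$, put
\[
\FDR=\E\frac{|\hS\setminus S|}{|\hS|\vee1},\qquad \FNR=\E\frac{|S\setminus\hS|}{|S|\vee1}.
\]
Let $\cP(\rho,s,a)$ consist of the members of $\cP(\rho)$ with $|S|=s$ and $\min_{j\in S}\mu_j\ge a$.

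\medskip\noindent\textbf{Levels.}
The selection algorithm needs, at each threshold, a local estimator whose whole bias vector is small. We construct it on one client and omit $k$. Put
\[
\kappa=\frac{\eta}{8+8\rho_1},\quad \nu=\frac{\kappa(\rho_0\wedge1)}2,\quad
m=\Big\lceil\frac{2\rho_1(2+D)}{\nu}\Big\rceil,\quad
l_0=\lceil\kappa\log N\rceil,\quad \bar l=\lceil(1+D)\log N\rceil .
\]
Split the sample into $3m+6$ folds of size $\lfloor N/(3m+6)\rfloor$, and let $\Pn$ denote the average over the fold in use. For a working parameter $\vartheta$ and a function $\varphi$ on $[0,\infty)$, define
\[
W=\exp(x^\top\vartheta)\log(y\vee1),\qquad [\varphi]_l=e^l\,\varphi(W-l)\,\ind\{W>l\}.
\]
We call $l$ the level. If $\vartheta$ is close to $\theta$, a fraction of order $e^{-l}$ of the observations exceeds it.

\medskip\noindent\textbf{Pilot estimates.}
On the first fold, solve the quantile regression
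\[
\vartheta_1\in\arg\min_\vartheta\ \Pn\big\{e^{l_0}\log\big((W/l_0)\vee1\big)-x^\top\vartheta\big\}.
\]
Let $\varphi_0(t)=-\gamma_E-\{(-l_0)\vee(\log t\wedge l_0)\}$, where $\gamma_E$ is Euler's constant. On the second fold, with $\vartheta=\vartheta_1$, compute
\[
\widetilde\theta=\vartheta_1+\big(\Pn[1]_{l_0}xx^\top\big)^{-1}\Pn[\varphi_0]_{l_0}x .
\]
This is a clipped form of log-log least squares \citep[see][]{STW24}. From now on $\vartheta=\widetilde\theta$. On the third fold, compute $\widehat\Omega=(\Pn[1]_{l_0}xx^\top)^{-1}$. If any of these steps is undefined, the client reports zeros.

\medskip\noindent\textbf{Correction over several levels.}
Fix an integer target level $L\in[l_0,\bar l]$. It may have fewer than $p$ exceedances, so the matrix that we need to invert must be learned from lower levels. For $l_0\le l\le L$ and $b<1$, let
\[
G_l(b)=b\exp\Big\{-\frac{(L-l)b}{1-b}\Big\},\qquad F_l(b)=\frac{G_l(b)}{-\log(1-b)},\qquad F_l(0)=1.
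\]
For a power series $F(b)=\sum_if_ib^i$, let $\cL F=\sum_{i\le m}f_i\,\mathrm{La}_i$, where $\mathrm{La}_i$ is the $i$th Laguerre polynomial. In particular, $\cL G_L(t)=1-t$ is the usual Pareto score. Take $m+1$ fresh folds, labeled $0,\dots,m$. For $t=0,\dots,L-l_0$, $l=l_0+t$ and $i\in[m]$, set
\[
U^0_t=\widehat\Omega\,\Pn^{(0)}[\cL G_l]_l\,x,\qquad
\widehat R^{\,i}_t=I-\widehat\Omega\,\Pn^{(i)}[\cL F_l]_l\,xx^\top,\qquad
\Delta^i_t=\widehat R^{\,i}_t-\widehat R^{\,i}_{t-1},
\]
with $\widehat R^{\,i}_{-1}=0$. The local estimator is
\begin{equation}\label{eq:T}
T_L=\widetilde\theta+\sum_{i=0}^mU^i_{L-l_0},\qquad\text{where}\quad
U^i_t=\sum_{t'=0}^t\Delta^i_{t'}\,U^{i-1}_{t-t'} .
\end{equation}
The term $i=0$ is a one-step correction. The other terms estimate a Neumann series, and the convolution pairs high levels only with low ones. The remaining folds give two more copies $T'_L$ and $T''_L$. Given the pilots, the three copies are independent and identically distributed. We write $T_{L,k}$ for the estimator on client $k$, and $v_L=e^L/N$.

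\begin{proposition}[Local estimator]\label{prop:local}
Under Assumptions~\ref{as:model} and~\ref{as:size}, there is an event $\cE$, determined by the pilot folds, with $\bbP(\cE^c)\le N^{-2}$ and the following property. On $\cE$, conditionally on the pilot folds, for all integers $L\in[l_0,\bar l]$ and all $k$,
\begin{equation}\label{eq:bv}
\|\E T_{L,k}-\theta_k\|\le Ce^{-\rho L},\qquad \|\mathrm{Cov}(T_{L,k})\|\le Cv_L .
\end{equation}
Moreover, for all $j\in[p]$, $w\in\R^K$ and $2\le r\le\log^2N$,
\begin{equation}\label{eq:mom}
\Big\|\sum_kw_k(T_{L,kj}-\E T_{L,kj})\Big\|_{L^r}\le C\sqrt{rv_L}\,\|w\|+\ell_Nv_L\|w\|_\infty .
\end{equation}
\end{proposition}

The bounds in \eqref{eq:bv} are those of a Hill estimator without covariates. In particular, they do not depend on $p$.

\section{Theoretical properties and federated algorithm}\label{sec:theory}

\subsection{Theoretical properties}

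For $h\in[p]$, define
\begin{equation}\label{eq:rates}
\Lambda_h=\log\frac{ep}h,\qquad \psi_h=\Lambda_h+\sqrt{d\Lambda_h},\qquad
\epsilon_h=\Big(\frac{h\psi_h}{KN}\Big)^{1/q},\qquad a_h=\frac{\epsilon_h}{\sqrt h}.
\end{equation}
The next two theorems show that $a_h$ is the effect size at which one can make fewer than about $h$ selection errors.

\begin{theorem}[Error control and power]\label{thm:upper}
Let Assumption~\ref{as:size} hold and $1/p\le\gamma\le1/9$. Run Algorithm~\ref{alg} with a sufficiently large constant $C_0$. There is a constant $C_1$ such that, for every distribution in $\cP(\rho)$:\\
(1) the output $\hS$ has $\FDR\le\gamma/2$;\\
(2) if $S'$ is any set of $s\ge1$ covariates with $\min_{j\in S'}\mu_j\ge C_1a_{\lceil\gamma s\rceil}$, then $\E|S'\setminus\hS|\le\gamma s/2$;\\
(3) the first list $\hS_1$ satisfies $\{j:\mu_j\ge C_1a_1\}\subseteq\hS_1\subseteq S$ with probability at least $1-1/p$.
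\end{theorem}

Part (1) requires no minimum effect size, and part (2) allows any number of weaker effects outside $S'$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let Assumption~\ref{as:size} hold and $1\le h\le s\le p/2$. There is a constant $c_1>0$ such that, if $0<a\le c_1a_h$, every rule, even one that sees all raw data, satisfies
\[
\sup_{\cP(\rho,s,a)}(\FDR+\FNR)\ge\frac h{8s},\qquad
\sup_{\cP(\rho,s,a)}\bbP(\hS\ne S)\ge\frac14 .
\]
\end{theorem}

\begin{corollary}[Selection boundary]\label{cor:boundary}
Let Assumption~\ref{as:size} hold, $1\le s\le p/2$ and $1/p\le\gamma\le1/9$. Then
\[
\inf\Big\{a>0:\ \inf_{\hS}\sup_{\cP(\rho,s,a)}(\FDR+\FNR)\le\gamma\Big\}\asymp a_{\lceil\gamma s\rceil}.
\]
The corresponding boundary for the risk $\bbP(\hS\ne S)$ has the order $a_1$.
\end{corollary}

Solving $a=a_h$ for the total sample size gives
\begin{equation}\label{eq:samplesize}
KN=\psi_h\;a^{-2-1/\rho}\;h^{-1/(2\rho)} .
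\end{equation}
At a fixed $\gamma$, more signals of a given size thus require polynomially fewer observations. The formula also measures the value of federation. For averaged effects, the sample size is multiplied by $K$. For effects that vary arbitrarily in size and sign across clients, it is still multiplied by a factor of order $K\wedge\sqrt{K\Lambda_h}$.

We next consider the usual approach. Call a rule \emph{individually valid at level $\gamma_0$} if $\bbP(j\in\hS)\le\gamma_0$ for every $j$ and every distribution in $\cP(\rho)$ with $\mu_j=0$. Any rule with familywise error at most $\gamma_0$ on $\cP(\rho)$ has this property. So does the Benjamini--Hochberg procedure at level $\gamma_0$ with $p$-values that are valid on $\cP(\rho)$, because it never rejects a $p$-value above $\gamma_0$.

\begin{theorem}[Limit of valid $p$-values]\label{thm:pvalue}
Let $s\in[p]$ and $0<a\le1/3$. There is a distribution in $\cP(\rho,s,a)$, with standard normal covariates and exact Pareto responses, at which every rule that is individually valid at level $\gamma_0$ satisfies
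\[
\bbP(j\in\hS)\le\gamma_0+C(KNa^q)^{1/2}\qquad\text{for all }j\in S .
\]
\end{theorem}

\begin{corollary}[Discovery without powerful $p$-values]\label{cor:gap}
Let Assumption~\ref{as:size} hold, and let $s\le p$ satisfy $s/\psi_1^{2\rho}\to\infty$ as $N\to\infty$. There are sequences $a$ and $\gamma$ for which Algorithm~\ref{alg} has $\FDR+\FNR\to0$ uniformly on $\cP(\rho,s,a)$, while every rule that is individually valid at level $\gamma_0$ has $\FNR\ge1-\gamma_0-o(1)$ at some member of this class.
\end{corollary}

For bounded $d$, the condition is $s\gg(\log p)^{2\rho}$. The corollary also shows how the resulting list must be read. In this regime, any rule with $\FNR\to0$ selects some particular inactive covariate with probability tending to one under some distribution. The list as a whole is reliable, but its entries cannot be certified one by one.

\subsection{Federated selection algorithm}

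For a budget of $h$ errors we use the level
\[
l_h=\lceil\rho^{-1}\log(1/\epsilon_h)\rceil .
\]
At this level the noise in one estimated effect size is of order $a_h$, and the total squared bias is of order $ha_h^2$. The server estimates $\mu_j$ by
\begin{equation}\label{eq:muhat}
\widehat\mu_{j,h}=\big(K^{-1}\,T_{l_h,\cdot j}^\top\,\Pi\,T'_{l_h,\cdot j}\big)_+^{1/2}.
\end{equation}
Using two independent copies removes the noise variance from the quadratic form. Algorithm~\ref{alg} then chooses the largest budget that the resulting discoveries can support.

\begin{algorithm}[ht]
\caption{Federated step-up selection over thresholds}\label{alg}
\KwIn{Local samples; $\Pi$, $\rho$, $\gamma$ and $C_0$. Let $\mathcal H=\{1,2,4,\dots\}\cap[p]$.}
\textbf{Each client $k$:} compute $T_{l_h,k}$ and $T'_{l_h,k}$ by \eqref{eq:T} for $h\in\mathcal H$, and upload them\;
\textbf{Server:} compute $\widehat\mu_{j,h}$ by \eqref{eq:muhat}\;
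For $h\in\mathcal H$, set $\hS_h=\{j:\widehat\mu_{j,h'}>C_0a_{h'}\text{ for some }h'\in\mathcal H,\ h'\le h\}$\;
Set $\widehat h=\max\{h\in\mathcal H:\ h-1\le\gamma|\hS_h|/8\}$\;
\KwOut{$\hS=\hS_{\widehat h}$.}
\end{algorithm}

Each client solves one linear program, performs polynomially many matrix operations, and sends $O(p\log p)$ numbers once. The step-up form resembles that of \citet{BH95}. Here, however, each step changes the set of observations treated as extreme, as well as the critical value.

\section{Selection with an unknown second-order parameter}\label{sec:adapt}

Suppose that only $\rho\in[\rho_0,\rho_1]$ is known. Running Algorithm~\ref{alg} with $\rho_0$ controls the FDR but may lose power. We ask how much of this loss is necessary. In this section $\Pi=\ind\ind^\top/K$, so $\mu_j=|\bar\theta_j|$, where bars denote averages over clients.

The method proposes lists at every level and checks each list as a whole at a level that is safe under $\rho_0$. For $R\in[p]$, put
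\[
\tau_R=\Big(\frac{\sqrt R}{KN}\Big)^{\rho_0/(2\rho_0+1)},\qquad L_R=\lceil\rho_0^{-1}\log(1/\tau_R)\rceil .
\]
For each integer $l\in[l_0,\bar l]$ and each $t\in\{2^{-i}:0\le i\le2\bar l\}$, form $S_{l,t}=\{j:|\bar T_{l,j}|>t\}$. If $R=|S_{l,t}|\ge1$, compute
\[
\widehat Q=\sum_{j\in S_{l,t}}(\bar T'_{L_R,j}-\bar T_{l,j})(\bar T''_{L_R,j}-\bar T_{l,j}),
\]
and accept the list if
\begin{equation}\label{eq:accept}
\widehat Q_++\tau_R^2\log^3N\le\gamma Rt^2/32 .
\end{equation}
Let $\hS^{\rm ad}$ be a longest accepted list, or the empty set if there is none. This rule uses one round of communication and needs none of $\rho$, $A$, $s$ and $a$.

\begin{theorem}[Cost of adaptation]\label{thm:adapt}
Let Assumption~\ref{as:size} hold and $\Pi=\ind\ind^\top/K$. Fix $\gamma\in(0,1/9]$, and allow constants to depend on $\gamma$.\\
(1) The rule $\hS^{\rm ad}$ has $\FDR\le\gamma/2$ on $\cP(\rho_0)$. For every $\rho\in[\rho_0,\rho_1]$ and $s\in[p]$, it has $\FNR\le\gamma/2$ on $\cP(\rho,s,a)$ whenever
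\[
a\ge C_2\big\{a_s+s^{-1/2}\tau_s(\log N)^{3/2}\big\},
\]
where $a_s$ is computed with $\rho$.\\
(2) If $0<a\le c_2s^{-1/2}\tau_s$, then every rule with $\FDR\le\gamma$ on $\cP(\rho_0)$ has $\FNR\ge1/4$ at an exact Pareto distribution that belongs to $\cP(\rho,s,a)$ for all $\rho$.
\end{theorem}

For $s\le p/2$, the term $a_s$ is necessary by Theorem~\ref{thm:lower} with $h=s$. The adaptive boundary is thus determined up to the logarithmic factor in its second term. Since $a_s\ge(KN)^{-1/2}$, the first term dominates for every $\rho\in[\rho_0,\rho_1]$ once $s\ge(KN)^{1/(1+\rho_0)}\log^6N$. With that many signals, not knowing $\rho$ costs only a constant.

\section{Conclusion and discussion}\label{sec:conclusion}

Under Assumptions~\ref{as:model} and~\ref{as:size}, we have found the order of the weakest tail effects that a federation can select, and have shown that rules built on valid $p$-values can miss it by a polynomial factor. The right threshold depends on how many errors the final list can tolerate. Making the bias negligible for every coefficient corresponds to tolerating none.

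The results have limitations. They concern rates: the constants and the number of folds are large, and we make no claim about small samples. They do not cover sparse models with $p\ge N$, where learning the covariate distribution in the tail may add a term to the boundary. The cost of unknown $\rho$ is determined only for averaged effects. Finally, the algorithms transmit no raw observations but carry no formal privacy guarantee.

\section*{Supplementary material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of Proposition~\ref{prop:local}}

We use three standard facts. First, for independent centered variables $X_i$ and $r\ge2$, Rosenthal's inequality in the form of \citet{P94} gives, with an absolute constant,
\begin{equation}\label{eq:ros}
\Big\|\sum_iX_i\Big\|_{L^r}\le C\sqrt r\Big(\sum_i\E X_i^2\Big)^{1/2}+Cr\big\|\max_i|X_i|\big\|_{L^r}.
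\end{equation}
For $r\le r_*=\log^2N$ and at most $KN$ variables, the last norm is at most $(KN)^{1/r_*}\max_i\|X_i\|_{L^{r_*}}\le C\max_i\|X_i\|_{L^{r_*}}$.

Second, let $\xi$ be a function of $(x,y)$ with $|\xi|\le B$. Bernstein's inequality and a net of the unit sphere \citep[Chapters 2 and 4]{V18} give, with probability at least $1-Ce^{-\log^2N}$,
\begin{equation}\label{eq:net}
\|(\Pn-\E)\xi xx^\top\|+\|(\Pn-\E)\xi x\|\le CB\omega_N,\qquad \omega_N=\frac{\sqrt p+\log N}{\sqrt N}.
\end{equation}
Note that $e^{l_0}\omega_N\le\ell_NN^{-3\kappa}$, because $\kappa\le\eta/8$.

Third, by the Cauchy--Schwarz inequality and Assumption~\ref{as:model}(i),
\begin{equation}\label{eq:cs}
\|\E f(x)xx^\top\|+\|\E f(x)x\|\le C\|f\|_{L^2}.
\end{equation}

\medskip\noindent\textbf{Step 1: moments of exceedances.}
Work on one client. Let $z=\alpha(x)\log(y\vee1)$. Assumption~\ref{as:model}(ii) says that
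\begin{equation}\label{eq:z}
|e^t\,\bbP(z>t\mid x)-c(x)|\le Ae^{-\rho t},\qquad t\ge0 .
\end{equation}
For fixed $\vartheta$, put $\delta=\theta-\vartheta$ and $\lambda=\exp(x^\top\delta)$, so that $W=z/\lambda$. If $\varphi$ is a polynomial or $\varphi_0$, then
\[
\E([\varphi]_l\mid x)=e^l\Big\{\varphi(0)\bbP(W>l\mid x)+\int_0^\infty\varphi'(t)\bbP(W>l+t\mid x)\,dt\Big\}.
\]
Inserting \eqref{eq:z} gives
\begin{equation}\label{eq:exc}
\begin{split}
\E([\varphi]_l\mid x)&=c(x)e^{(1-\lambda)l}\int_0^\infty\varphi(t)\lambda e^{-\lambda t}dt+\mathrm{rem},\\
|\mathrm{rem}|&\le Ae^{-\rho l}e^{(1+\rho)(1-\lambda)l}\Big\{|\varphi(0)|+\int_0^\infty|\varphi'(t)|e^{-\lambda t}dt\Big\}.
\end{split}
\end{equation}
We use this only when $l\ge1$ and $l\|\delta\|\le C$. In that case $\lambda$, $1/\lambda$ and $e^{(1-\lambda)l}\le e^{l|x^\top\delta|}$ have bounded moments of every fixed order.

\medskip\noindent\textbf{Step 2: the pilots.}
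Put $g=l_0(\vartheta-\theta)$ and $V=l_0\log(z/l_0)\in[-\infty,\infty)$. Up to a positive factor and an additive constant, the first objective is $\Pn\phi(V,x^\top g)$, where
\[
\phi(V,t)=e^{l_0}\{(V+t)_+-V_+\}-t .
\]
We have $\E\{\phi(V,t)\mid x\}=\int_0^t\iota(u)\,du$ with $\iota(u)=e^{l_0}\bbP(z>l_0e^{-u/l_0}\mid x)-1$. The function $\iota$ is nondecreasing. By \eqref{eq:z}, it equals $c(x)e^u-1+o(1)$, uniformly in $x$ and $|u|\le\log(4A)$. Hence $\E\{\phi(V,t)\mid x\}\ge|t|/2-C$. H\"older's inequality and Assumption~\ref{as:model}(i) give $\E|x^\top g|\ge c\|g\|$. So $\E\phi(V,x^\top g)\ge2$ on a sphere $\|g\|=r_0$ of constant radius.

The function $\phi(V,\cdot)$ is $e^{l_0}$-Lipschitz and vanishes at zero. The centered empirical process therefore has sub-Gaussian increments of size $Ce^{l_0}\|g-g'\|/\sqrt N$. By Dudley's tail bound \citep[Theorem 8.1.6]{V18}, its supremum over $\|g\|\le r_0$ is at most $Ce^{l_0}\omega_N\le1$ with probability at least $1-2e^{-\log^2N}$. The convex empirical objective is then positive on the sphere and zero at its center. Thus $\vartheta_1$ exists and $\|\vartheta_1-\theta\|\le r_0/l_0$.

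Now let $\vartheta=\vartheta_1$ and $\Sigma_1=\E\{c(x)e^{(1-\lambda)l_0}xx^\top\}$. For a large constant $B$ and all unit $u$, we have $\E[(u^\top x)^2\ind\{l_0|x^\top\delta|>B\}]\le1/(2A)$. On the complementary event, the weight in $\Sigma_1$ is at least $e^{-2B}/A$. Hence $\Sigma_1\succeq cI$.

If $X$ is exponential with rate $\lambda$, then $\E(-\gamma_E-\log X)=\log\lambda=x^\top\delta$. Clipping $\log X$ at $\pm l_0$ changes this mean by at most $(\lambda+1/\lambda)e^{-l_0}$. Also $|\varphi_0(0)|+\int|\varphi_0'|\le3l_0+1$. By \eqref{eq:net}, \eqref{eq:cs} and \eqref{eq:exc},
\[
\|\Pn[1]_{l_0}xx^\top-\Sigma_1\|+\|\Pn[\varphi_0]_{l_0}x-\Sigma_1\delta\|
\le\ell_N\big(e^{-(\rho_0\wedge1)l_0}+e^{l_0}\omega_N\big)\le\ell_NN^{-2\nu}.
\]
Therefore $\|\widetilde\theta-\theta\|\le N^{-\nu}$.

With $\vartheta=\widetilde\theta$, the same three bounds show that the matrix inverted on the third fold is within $CN^{-\nu}\log N$ of $\Gamma=\E\{c(x)xx^\top\}\succeq A^{-2}I$. Let $\cE$ be the event that, on all clients, the pilots are defined and
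\begin{equation}\label{eq:E}
\|\widetilde\theta-\theta\|\le N^{-\nu},\qquad\|\widehat\Omega\|\le C,\qquad\|I-\widehat\Omega\Gamma\|\le CN^{-\nu}\log N .
\end{equation}
Then $\bbP(\cE^c)\le CKe^{-\log^2N}\le N^{-2}$. From now on we condition on pilot folds in $\cE$, and $\delta=\theta-\widetilde\theta$. The choice of $m$ ensures that
\begin{equation}\label{eq:m}
(CN^{-\nu}\log N)^{m+1}\le N^{-\nu m/2}\le e^{-\rho\bar l}.
\end{equation}

\medskip\noindent\textbf{Step 3: all levels estimate the same linear system.}
Fix $L$. Put $b=1-1/\lambda$, so that $x^\top\delta=-\log(1-b)$ and $\lambda-1=b/(1-b)$. Define $\varpi(x)=c(x)e^{(1-\lambda)L}F_L(b)$. The definitions of $F_l$ and $G_l$ give, for every $l$,
\begin{equation}\label{eq:ident}
c(x)e^{(1-\lambda)l}F_l(b)=\varpi(x),\qquad c(x)e^{(1-\lambda)l}G_l(b)=\varpi(x)\,x^\top\delta .
\end{equation}
The Laguerre polynomials satisfy $\int_0^\infty\mathrm{La}_i(t)\lambda e^{-\lambda t}dt=b^i$. So the integral in \eqref{eq:exc}, for $\varphi=\cL F$, is the Taylor polynomial of $F$ of degree $m$, evaluated at $b$.

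Put $B_l=1+L-l$. The functions $F_l$ and $G_l$ are analytic and bounded by an absolute constant on the complex disc of radius $1/(2B_l)$. By Cauchy's estimates, their first $m+1$ coefficients are at most $CB_l^m$ in absolute value. Their Taylor remainders are at most $C(B_l|b|)^{m+1}$ when $|b|\le1/(4B_l)$.

On the event $|x^\top\delta|\le N^{-\nu/2}$ this remainder bound applies, and $|b|\le2|x^\top\delta|$. The complementary event has probability at most $2\exp(-N^\nu/A^2)$. Both sides of \eqref{eq:ident} and their polynomial approximations have $L^4$ norms at most $\ell_N$, since $0\le\varpi\le Ae^{(L+1)|x^\top\delta|}$. So that event contributes less than any power of $1/N$ in $L^2$. Combining \eqref{eq:exc}, \eqref{eq:m} and \eqref{eq:ident},
\begin{equation}\label{eq:lin}
\big\|\E([\cL F_l]_l\mid x)-\varpi\big\|_{L^2}+\big\|\E([\cL G_l]_l\mid x)-\varpi\,x^\top\delta\big\|_{L^2}\le CB_l^me^{-\rho l}.
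\end{equation}
The same splitting gives $\|\varpi-c\|_{L^2}\le CN^{-\nu}\log N$.

For $\varphi\in\{\cL F_l,\cL G_l\}$ we also have
\begin{equation}\label{eq:second}
\big\|\E([\varphi]_l^2\mid x)\big\|_{L^2}\le CB_l^{2m}e^l,\qquad
\big\|[\varphi]_l\big\|_{L^{3r_*}}\le\ell_Ne^l .
\end{equation}
The first bound follows from \eqref{eq:exc} and $[\varphi]_l^2=e^l[\varphi^2]_l$. For the second, use $|[\varphi]_l|\le\ell_Ne^l(1+z/\lambda)^m$, together with $\|z\|_{L^r}\le Cr$ and $\|1/\lambda\|_{L^r}\le C$ for $1\le r\le\ell_N$.

\medskip\noindent\textbf{Step 4: bias.}
Let $\Sigma=\E(\varpi xx^\top)$, $R=I-\widehat\Omega\Sigma$ and $g=\widehat\Omega\Sigma\delta=(I-R)\delta$. By \eqref{eq:E} and Step 3, $\|R\|\le CN^{-\nu}\log N$ and $\|g\|\le CN^{-\nu}$. By \eqref{eq:cs} and \eqref{eq:lin},
\begin{equation}\label{eq:means}
\|\E U^0_t-g\|+\|\E\widehat R^{\,i}_t-R\|\le\ell_Ne^{-\rho(l_0+t)},\qquad
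\|\E\Delta^i_t\|\le\ell_NN^{-\nu}e^{-\rho t}.
\end{equation}
At $t=L-l_0$, the first $\ell_N$ can be replaced by $C$, because $B_L=1$. Independence of the folds and telescoping give
\[
\E U^i_t-R^ig=\sum_{t'=0}^t\E\Delta^i_{t'}\,\big(\E U^{i-1}_{t-t'}-R^{i-1}g\big)+\big(\E\widehat R^{\,i}_t-R\big)R^{i-1}g .
\]
The sum has $O(\log N)$ terms and $m$ is fixed. Induction on $i$ yields
\[
\|\E U^i_t-R^ig\|\le\ell_NN^{-\nu}e^{-\rho(l_0+t)},\qquad i\in[m].
\]
In particular $\|\E U^i_t\|\le\ell_NN^{-\nu}$ for $0\le i\le m$. Finally, $\sum_{i=0}^mR^ig=\delta-R^{m+1}\delta$. With \eqref{eq:m}, this proves the bias bound in \eqref{eq:bv}.

\medskip\noindent\textbf{Step 5: fluctuations.}
Fix $r\in\{2,r_*\}$. Let $\beta_t=v_{l_0+t}^{1/2}$ if $r=2$, and $\beta_t=v_{l_0+t}^{1/2}+v_{l_0+t}$ if $r=r_*$. For a random vector $U$, put
\[
\mathcal N(U)=\sup_{\|u\|=1}\|u^\top(U-\E U)\|_{L^r}.
\]
By \eqref{eq:cs} and \eqref{eq:second}, and also \eqref{eq:ros} when $r=r_*$,
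\[
\mathcal N(U^0_t)\le\ell_N\beta_t,\qquad \mathcal N(\Delta^i_tu')\le\ell_N\beta_t\|u'\|\quad\text{for fixed }u'.
\]
Let $\Delta=\Delta^i_{t'}$ and $U=U^{i-1}_{t-t'}$, which are independent. Write
$\Delta U-\E(\Delta U)=(\Delta-\E\Delta)U+\E\Delta\,(U-\E U)$ and condition on $U$ in the first term. Since $\big\|\|U\|\big\|_{L^r}\le\|\E U\|+\sqrt p\,\mathcal N(U)$, we get
\[
\mathcal N(\Delta U)\le\ell_N\beta_{t'}\{\|\E U\|+\sqrt p\,\mathcal N(U)\}+\|\E\Delta\|\,\mathcal N(U).
\]
The identity $v_{l_0+t'}v_{l_0+t-t'}=v_{l_0}v_{l_0+t}$ and the bound $v_{l_0}\le1$ imply
\[
\sqrt p\,\beta_{t'}\beta_{t-t'}\le3\sqrt{pv_{l_0}}\,\beta_t\le N^{-\nu}\beta_t .
\]
Using the bounds on the means from Step 4, induction gives $\mathcal N(U^i_t)\le\ell_NN^{-\nu}\beta_t$ for $i\in[m]$.

The leading term $U^0_{L-l_0}$ has covariance norm at most $Cv_L$, by \eqref{eq:second} with $B_L=1$. Together with the case $r=2$, this proves the covariance bound.

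For \eqref{eq:mom}, apply \eqref{eq:ros} twice. The weighted leading terms form a sum over individual observations, and contribute at most $C\sqrt{rv_L}\|w\|+\ell_Nv_L\|w\|_\infty$. The terms with $i\ge1$ form a sum over clients. By the bounds for $r=2$ and $r=r_*$, they contribute at most
$\ell_NN^{-\nu}\{\sqrt{v_L}\|w\|+(\sqrt{v_L}+v_L)\|w\|_\infty\}$. This proves \eqref{eq:mom}. \qed

\section{Proof of Theorem~\ref{thm:upper}}

We first record some properties of \eqref{eq:rates}. Since $1\le h\psi_h\le2Kp$, we have $(KN)^{-1}\le\epsilon_h^q\le2N^{-\eta}$. Hence $l_h\in[l_0,\bar l]$, and
\begin{equation}\label{eq:balance}
e^{-2\rho l_h}\le ha_h^2,\qquad v_{l_h}\psi_h/K\asymp a_h^2\le N^{-c}.
\end{equation}
For $h\le h'\le p$ we have $\psi_{h'}\le\psi_h\le(h'/h)\psi_{h'}$, and so
\begin{equation}\label{eq:mono}
a_{h'}\le a_h\le\sqrt{h'/h}\;a_{h'} .
\end{equation}

\begin{lemma}\label{lem:bad}
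Let $\mathcal B_h=\{j:|\widehat\mu_{j,h}-\mu_j|>C_0a_h\}$. If $C_0$ is large enough, then on $\cE$, conditionally on the pilots, $\bbP(|\mathcal B_h|\ge h)\le h/(100p)$.
\end{lemma}

\begin{proof}
Write $v=v_{l_h}$, $r=2\Lambda_h$, $M_j=\E T_{l_h,\cdot j}\in\R^K$ and $\widetilde\mu_j=K^{-1/2}\|\Pi M_j\|$. By \eqref{eq:bv} and \eqref{eq:balance},
\[
\sum_j(\widetilde\mu_j-\mu_j)^2\le\frac1K\sum_k\|\E T_{l_h,k}-\theta_k\|^2\le Cha_h^2 .
\]
For large $C_0$, fewer than $h/2$ indices therefore have $|\widetilde\mu_j-\mu_j|>C_0a_h/2$.

Fix $j$, and let $\xi=T_{l_h,\cdot j}-M_j$ and $\xi'=T'_{l_h,\cdot j}-M_j$. For each of the three projections, every row of $\Pi$ has norm $\pi=\sqrt{d/K}$. Thus $\|w\|_\infty\le\pi\|w\|$ for $w$ in the range of $\Pi$. By \eqref{eq:balance},
\begin{equation}\label{eq:pi}
v\pi^2\le\sqrt d\,v\psi_h/K\le C\sqrt d\,N^{-c}.
\end{equation}
So \eqref{eq:mom} gives $\|M_j^\top\Pi\xi\|_{L^r}\le C\sqrt{v\psi_h}\,\|\Pi M_j\|$, and likewise for $\xi'$.

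Applying \eqref{eq:mom} conditionally on $\xi'$ gives
\[
\|\xi^\top\Pi\xi'\|_{L^r}\le C\sqrt{rv}\,\big\|\|\Pi\xi'\|\big\|_{L^r}+\ell_Nv\,\big\|\|\Pi\xi'\|_\infty\big\|_{L^r}.
\]
The last norm is at most $\ell_N(\sqrt v\pi+v\pi^2)$, by \eqref{eq:mom} with exponent $r_*$ for each row of $\Pi$. For the other norm, let $Z\sim N(0,I_K)$ be independent of $\xi'$. Conditioning first on $\xi'$ and then on $Z$,
\[
\sqrt r\,\big\|\|\Pi\xi'\|\big\|_{L^r}\le C\|(\Pi Z)^\top\xi'\|_{L^r}\le C\sqrt{rv}\,(\sqrt d+\sqrt r)+\ell_Nv\pi .
\]
With \eqref{eq:pi}, it follows that
\[
\|\xi^\top\Pi\xi'\|_{L^r}\le Cv(\sqrt{rd}+r)+\ell_Nv(\sqrt v\pi+v\pi^2)\le Cv\psi_h .
\]

Let $Q_j=K^{-1}T_{l_h,\cdot j}^\top\Pi T'_{l_h,\cdot j}$. We have shown that $\|Q_j-\widetilde\mu_j^2\|_{L^r}\le C(a_h\widetilde\mu_j+a_h^2)$. By Markov's inequality, for a large constant $C'$ and $\sigma=C'a_h$,
\[
|Q_j-\widetilde\mu_j^2|\le\sigma\widetilde\mu_j+\sigma^2
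\]
except with probability $e^{-3r}=\{h/(ep)\}^6$. This inequality implies $|\widehat\mu_{j,h}-\widetilde\mu_j|\le2\sigma$. Take $C_0\ge4C'$. By Markov's inequality again, the probability that $h/2$ or more indices are exceptional is at most $(2p/h)\{h/(ep)\}^6\le h/(100p)$. Outside this event $|\mathcal B_h|<h$.
\end{proof}

Let $\mathcal G$ be the event that $\cE$ holds and $|\mathcal B_h|\le h-1$ for all $h\in\mathcal H$ with $h\le2\gamma p$. By Lemma~\ref{lem:bad} and $\gamma\ge1/N$,
\[
\bbP(\mathcal G^c)\le N^{-2}+\gamma/25\le\gamma/20 .
\]

(1) We have $\widehat h\le1+\gamma p/8\le2\gamma p$. Every false discovery lies in $\mathcal B_h$ for some $h\in\mathcal H$ with $h\le\widehat h$. On $\mathcal G$, therefore,
\[
|\hS\setminus S|\le\sum_{h\in\mathcal H,\ h\le\widehat h}(h-1)\le2(\widehat h-1)\le\gamma|\hS|/4 .
\]
Hence $\FDR\le\gamma/4+\gamma/20$.

(2) Let $h$ be the largest power of two with $h-1\le\gamma s/16$. Then $\lceil\gamma s\rceil/32\le h\le2\gamma p$. Take $C_1=12C_0$. By \eqref{eq:mono}, $\mu_j>2C_0a_h$ for all $j\in S'$. So $S'\setminus\mathcal B_h\subseteq\hS_h$. On $\mathcal G$ this gives $|\hS_h|\ge s/2$, hence $h-1\le\gamma|\hS_h|/8$ and $\widehat h\ge h$. The lists are nested, so $|S'\setminus\hS|\le h-1\le\gamma s/16$. Thus $\E|S'\setminus\hS|\le\gamma s/16+\gamma s/20$.

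(3) Both inclusions hold when $\mathcal B_1$ is empty. This has probability at least $1-N^{-2}-1/(100p)$. \qed

\section{Least favorable tails}

We need distributions with a perturbed tail index that agree with a Pareto law up to a high level. For mixtures over many clients, the perturbations for $f$ and $-f$ must also cancel to high order. Put $\zeta=\eta/(1+D)\in(0,1)$, and let $P_0$ be the standard exponential law.

\begin{lemma}\label{lem:family}
There are laws $P_f$ and $\widetilde P_f$ on $(0,\infty)$, for $f\in\R$, such that:\\
(i) if $X\sim P_f$, then $|e^t\,\bbP(e^fX>t)-c_f|\le2e^{-\rho t}$ for all $t\ge0$, with $c_f\in[1/2,2]$;\\
(ii) $\KL(P_f,P_0)\le C|f|^qe^{|f|}$ and $\KL(P_f,\widetilde P_f)\le C|f|^{(2-\zeta)q}e^{|f|}$;\\
(iii) $\omega_f=d\widetilde P_f/dP_0-1$ satisfies $\omega_{-f}=-\omega_f$ and $\int\omega_f^2\,dP_0\le C|f|^q$.
\end{lemma}

\begin{proof}
Let $f_0$ be a small constant. If $f=0$ or $|f|>f_0$, let $P_f$ be exponential with rate $e^f$ and let $\widetilde P_f=P_0$. All claims then hold, since $\KL(P_f,P_0)=f+e^{-f}-1\le f^2e^{|f|}$.

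For $0<|f|\le f_0$, put
\[
t_1=\rho^{-1}\log(f_0/|f|),\qquad t_2=(2-\zeta)t_1,\qquad t_3=t_1+1/(4|f|).
\]
Since $|f|t_1\le f_0/\rho$, we have $t_1\le t_2\le t_3$ for small $f_0$. Let $\widetilde P_f$ have survival function $e^{-t}\{1-f\,(t\wedge t_3-t_1)_+\}$. Its hazard rate is
\[
\widetilde H(t)=1+\frac{f}{1-f(t-t_1)}\,\ind\{t_1<t\le t_3\}.
\]
Let $P_f$ have hazard rate $H=\widetilde H$ on $(0,t_2]$ and $H=e^f$ on $(t_2,\infty)$. Both hazard rates lie in $[1/2,2]$.

The function $\omega_f$ equals $0$ on $(0,t_1]$, equals $f\{1-(t-t_1)\}$ on $(t_1,t_3]$, and equals $-f(t_3-t_1)$ afterwards. It is odd in $f$ and bounded by $|f|(1+t-t_1)\ind\{t>t_1\}$. So $\int\omega_f^2\,dP_0\le Cf^2e^{-t_1}\le C|f|^q$, which is (iii).

For (i), note that $|e^f-H|$ is at most $2|f|=2f_0e^{-\rho t_1}$ on $(0,t_1]$. On $(t_1,t_2]$ it is at most $Cf^2(1+t_1)\le Cf_0e^{-\rho t_2}$, and afterwards it vanishes. Thus
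\[
|e^f-H(t)|\le Cf_0e^{-\rho t}\,\ind\{t\le t_2\},
\]
with $C$ independent of $f_0$. Let $\bar F$ be the survival function of $P_f$. Then $\exp(e^ft)\bar F(t)=\exp\int_0^t(e^f-H)$. With $c_f=\exp\int_0^\infty(e^f-H)$, we obtain $|\log c_f|\le Cf_0$ and
\[
|\exp(e^ft)\bar F(t)-c_f|\le Cf_0e^{-\rho t}\,\ind\{t\le t_2\}\le Cf_0\exp(-\rho e^ft).
\]
The last step uses $|e^f-1|t_2\le C$. A small $f_0$ gives (i).

For (ii), if a law $P'$ has hazard rate $H'$ with values in $[1/2,2]$, then
\[
\KL(P_f,P')=\int_0^\infty\bar F\,\{H\log(H/H')-H+H'\}\le C\int_0^\infty\bar F\,(H-H')^2 .
\]
For $i=1,2$ and $t>t_i$, we have $\bar F(t)\le2e^{-t_i}e^{-(t-t_i)/2}$. Since $|H-1|\le C|f|\ind\{t>t_1\}$, this gives $\KL(P_f,P_0)\le Cf^2e^{-t_1}\le C|f|^q$. Next, $|H-\widetilde H|\le Cf^2(1+t)\ind\{t>t_2\}$; for $t>t_3$ this uses $|f|\le4f^2t$. Hence
\[
\KL(P_f,\widetilde P_f)\le Cf^4(1+t_2)^2e^{-t_2}\le C|f|^{4-2\zeta+(2-\zeta)/\rho}=C|f|^{(2-\zeta)q}.\qedhere
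\]
\end{proof}

Given a base coefficient $\theta^0$ and a perturbation $\delta$, let $\mathsf Q_\delta$ be the law of $(x,y)$ defined by
\begin{equation}\label{eq:Q}
x\sim N(0,I_p),\qquad X\mid x\sim P_{x^\top\delta},\qquad \log y=\exp(-x^\top\theta^0)\,X .
\end{equation}
By Lemma~\ref{lem:family}(i), it satisfies Assumption~\ref{as:model} with coefficient $\theta^0+\delta$. The law $\mathsf Q_0$ is exactly Pareto. By Lemma~\ref{lem:family}(ii),
\begin{equation}\label{eq:kl1}
\KL(\mathsf Q_\delta,\mathsf Q_0)\le C\|\delta\|^q\qquad\text{if }\|\delta\|\le1 .
\end{equation}

\begin{lemma}\label{lem:mix}
Let $\delta$ have entries $\pm r/\sqrt h$, with independent fair signs, on a fixed set of $h$ coordinates, and zeros elsewhere. Suppose that $n\ge N$, $r\le1$ and $r^q\le\varepsilon u$, where $\varepsilon\le1$ and $u\ge1/(KN)$. Then
\[
\KL\big(\E_\delta\mathsf Q_\delta^{\otimes n},\ \mathsf Q_0^{\otimes n}\big)\le C\varepsilon\,n^2u^2/h .
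\]
\end{lemma}

\begin{proof}
Define $\widetilde{\mathsf Q}_\delta$ by \eqref{eq:Q} with $\widetilde P$ in place of $P$. Let $\mathsf M$ and $\widetilde{\mathsf M}$ be the two mixtures, and let $\mathsf M_0=\mathsf Q_0^{\otimes n}$. The variational inequality $\E_{\mathsf M}Z\le\KL(\mathsf M,\widetilde{\mathsf M})+\log\E_{\widetilde{\mathsf M}}e^Z$, applied to $Z=\log(d\widetilde{\mathsf M}/d\mathsf M_0)$, gives
\[
\KL(\mathsf M,\mathsf M_0)\le2\,\KL(\mathsf M,\widetilde{\mathsf M})+\log\int\Big(\frac{d\widetilde{\mathsf M}}{d\mathsf M_0}\Big)^2d\mathsf M_0 .
\]
By convexity and Lemma~\ref{lem:family}(ii), $\KL(\mathsf M,\widetilde{\mathsf M})\le Cnr^{(2-\zeta)q}\le C\varepsilon nu^{2-\zeta}$. This has the required size, because $u^{-\zeta}\le(KN)^\zeta\le N^\eta\le n/h$.

The last integral equals $\E(1+\mathcal K)^n$, where $\delta'$ is an independent copy of $\delta$ and
$\mathcal K=\E_x\int\omega_{x^\top\delta}\,\omega_{x^\top\delta'}\,dP_0\ge-1$.
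The variables $x^\top\delta/r$ and $x^\top\delta'/r$ are standard normal with correlation $\varrho=\delta^\top\delta'/r^2$, which is an average of $h$ independent signs. Expand the odd function $g\mapsto\omega_{rg}(t)$ in Hermite polynomials. This gives
\[
\mathcal K=\sum_{i\text{ odd}}w_i\varrho^i,\qquad w_i\ge0,\qquad \sum_iw_i\le Cr^q ,
\]
by Lemma~\ref{lem:family}(iii). So $\mathcal K$ is symmetrically distributed and $|\mathcal K|\le Cr^q|\varrho|$. Therefore
\[
\E(1+\mathcal K)^n\le\E\cosh(n\mathcal K)\le\E\cosh(Cnr^q\varrho)\le\exp(Cn^2r^{2q}/h).\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:pvalue} and the corollaries}

Let $K'=1\vee\lfloor K/2\rfloor\ge K/3$. Say that covariate $j$ is \emph{planted} if $\theta_{kj}=3a$ for $k\le K'$ and $\theta_{kj}=0$ otherwise. Then $\mu_j\ge a$ for all three projections. For $I-\ind\ind^\top/K$, this follows by pairing each nonzero entry with a zero entry: every pair contributes at least $9a^2/2$ to $\|\Pi\theta_{\cdot j}\|^2$. If $d\ge2$, the same argument gives $\mu_j\ge a$ when the nonzero entries have arbitrary signs.

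\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let the base coefficients $\theta^0_k$ plant the first $s-h$ covariates and vanish elsewhere. Among the other covariates, form $h$ disjoint blocks of size
\[
B=\lfloor(p-s+h)/h\rfloor\ge2\vee\frac p{2h}.
\]
Then $\Lambda_h\le\log(2eB)\le4\log B$. Draw one index $J_i$ uniformly from each block, independently, and let $J=(J_1,\dots,J_h)$. Clients $k\le K'$ follow \eqref{eq:Q} with a perturbation $\delta_k$ that has entries $\pm3a$ on $J$ and zeros elsewhere. The other clients have $\delta_k=0$. If $d\le\Lambda_h$, all signs are positive. If $d>\Lambda_h$, they are fair and independent across clients and coordinates. Every resulting distribution belongs to $\cP(\rho,s,a)$.

Put $r=3a\sqrt h$, $\varepsilon=(3c_1)^q\le1$ and $u=h\psi_h/(KN)$, so that $r^q\le\varepsilon u$. Let $\mathcal D$ be the divergence of the law of the data given $J$ from the unperturbed law.
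If $d\le\Lambda_h$, then \eqref{eq:kl1} gives $\mathcal D\le C\varepsilon h\psi_h\le C\varepsilon h\Lambda_h$.
If $d>\Lambda_h$, the clients are independent given $J$, and Lemma~\ref{lem:mix} with $n=N$ gives
\[
\mathcal D\le C\varepsilon KN^2u^2/h=C\varepsilon h\psi_h^2/K\le C\varepsilon h\Lambda_h .
\]
The unperturbed law does not depend on $J$, and the $J_i$ are independent. So the mutual informations satisfy
\[
\sum_{i=1}^hI(J_i;\hS)\le I(J;\text{data})\le C\varepsilon h\log B .
\]

Call block $i$ correct if its intersection with $\hS$ is $\{J_i\}$, and let $\bar\pi$ be the average probability that a block is correct. If $\hS$ were independent of $J_i$, this probability would be at most $1/B$. Suppose that $\bar\pi\ge3/4$. Data processing and convexity of the binary divergence $\mathrm{kl}$ then give
\[
C\varepsilon\log B\ge\mathrm{kl}(3/4,1/B)\ge c\log B ,
\]
which is false for small $c_1$. So the number $Y\le h$ of incorrect blocks has $\E Y\ge h/4$. In particular $\bbP(\hS\ne S)\ge1/4$ under the prior.

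Finally, let $V=|\hS\setminus S|$ and $V'=|S\setminus\hS|$. Then $V+V'\ge Y$, and
\[
\frac V{|\hS|\vee1}+\frac{V'}s\ge\frac V{s+V}+\frac{V'}s\ge\frac{(V+V')\wedge s}{2s}\ge\frac Y{2s}.
\]
The prior mean of $\FDR+\FNR$ is therefore at least $h/(8s)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:boundary}]
The upper bounds follow from Theorem~\ref{thm:upper}. For the first lower bound, apply Theorem~\ref{thm:lower} with $h=\lceil9\gamma s\rceil\le s$. Then $h/(8s)>\gamma$, and $a_h\ge a_{\lceil\gamma s\rceil}/3$ by \eqref{eq:mono}. For exact recovery take $h=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pvalue}]
Let the base coefficients plant the first $s$ covariates, and let the true distribution be \eqref{eq:Q} with no perturbation. Fix $j\le s$. Perturb the clients $k\le K'$ by $-3a$ in coordinate $j$. This gives a member of $\cP(\rho)$ with $\mu_j=0$, under which $\bbP(j\in\hS)\le\gamma_0$. By \eqref{eq:kl1}, its divergence from the true distribution is at most $CKNa^q$. Pinsker's inequality completes the proof.
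\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Take $\gamma=(\psi_1^{2\rho}/s)^{1/2}$, which tends to zero and is at least $1/p$. Let $h=\lceil\gamma s\rceil$ and $a=C_1a_h$. Theorem~\ref{thm:upper} gives $\FDR+\FNR\le\gamma$. By \eqref{eq:samplesize},
$KNa^q\le C\psi_1(\gamma s)^{-1/(2\rho)}=C\gamma^{1/(2\rho)}\to0$. Now apply Theorem~\ref{thm:pvalue}.
\end{proof}

\section{Proof of Theorem~\ref{thm:adapt}}

\noindent\textbf{Error control.}
Condition on pilots in $\cE$ and on the first copy $\bar T$ at all levels. The candidate lists are then fixed. Consider one of size $R\ge1$, and put
\[
Q=\sum_{j\in S_{l,t}}(\E\bar T'_{L_R,j}-\bar T_{l,j})^2,\qquad
Q^*=\sum_{j\in S_{l,t}}(\bar\theta_j-\bar T_{l,j})^2 .
\]
We have $L_R\in[l_0,\bar l]$, $e^{-\rho_0L_R}\le\tau_R$ and $\sqrt R\,v_{L_R}/K\le C\tau_R^2$. The covariance matrix of $\bar T'_{L_R}$ has norm at most $Cv_{L_R}/K$. So \eqref{eq:bv}, used with $\rho_0$, gives
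\[
\big|\sqrt Q-\sqrt{Q^*}\big|\le C\tau_R,\qquad \E\widehat Q=Q,\qquad \mathrm{Var}(\widehat Q)\le C(Q\tau_R^2+\tau_R^4).
\]
By Chebyshev's inequality, $|\widehat Q-Q|\le(Q+\tau_R^2\log^3N)/2$ except with probability $C/\log^3N$. There are $O(\log^2N)$ candidates. Outside an event of probability $O(1/\log N)$, which includes $\cE^c$, all of them satisfy
\begin{equation}\label{eq:cert}
Q^*\le4\big(\widehat Q_++\tau_R^2\log^3N\big),\qquad \widehat Q_+\le3Q^*+\tau_R^2\log^3N .
\end{equation}
Each false discovery contributes more than $t^2$ to $Q^*$. By \eqref{eq:accept} and \eqref{eq:cert}, an accepted list has at most $\gamma R/8$ of them. Hence $\FDR\le\gamma/8+O(1/\log N)\le\gamma/2$.

\medskip\noindent\textbf{Power.}
The classes $\cP(\rho,s,a)$ decrease in $a$, so we may assume equality in the condition on $a$. Then $(KN)^{-1/2}\le a\le1$, and the grid contains some $t\in(a/4,a/2]$. Let $l=l_s$, computed with the true $\rho$, and put
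\[
G=\max_{|H|\le2s}\sum_{j\in H}(\bar T_{l,j}-\bar\theta_j)^2 .
\]
Condition only on pilots in $\cE$. Let $\xi_j=\bar T_{l,j}-\E\bar T_{l,j}$ and $r=2\Lambda_s$. By \eqref{eq:mom} and \eqref{eq:balance}, $\|\xi_j\|_{L^r}\le Ca_s$. H\"older's and Jensen's inequalities give
\[
\E\max_{|H|\le2s}\sum_{j\in H}\xi_j^2\le2s\Big(\frac p{2s}\Big)^{2/r}\max_j\|\xi_j\|_{L^r}^2\le Csa_s^2 .
\]
The squared bias is also at most $Csa_s^2$. Hence $G\le Csa_s^2/\gamma$ with probability at least $1-\gamma/8$.

Suppose that this bound and \eqref{eq:cert} hold. Every index in the symmetric difference of $S_{l,t}$ and $S$ has estimation error at least $t$. For large $C_2$, there are thus at most $\gamma s/8$ such indices. So $(1-\gamma/8)s\le R\le2s$ and $Q^*\le G$. By \eqref{eq:cert}, the left side of \eqref{eq:accept} is at most $C(sa_s^2/\gamma+\tau_s^2\log^3N)$. The list is therefore accepted if $C_2$ is large.

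The output is at least as long as this list, and at most a fraction $\gamma/8$ of it is false. It thus contains at least $(1-\gamma/8)^2s$ active covariates. Hence $\FNR\le\gamma/4+\gamma/8+O(1/\log N)\le\gamma/2$.

\medskip\noindent\textbf{Lower bound.}
Use \eqref{eq:Q} with $\rho_0$ in place of $\rho$. On every client, let $\theta^0$ equal $a$ on $[s]$ and zero elsewhere. Let $\mathsf M_0$ be the unperturbed law of the data, which is exactly Pareto. Perturb all clients by the same $\delta$, with independent fair entries $\pm a$ on $[s]$, and let $\mathsf M$ be the resulting mixture.

Apply Lemma~\ref{lem:mix} with $n=KN$, $h=s$, $u=\sqrt s/(KN)$ and $\varepsilon=c_2^{2+1/\rho_0}$. It gives $\KL(\mathsf M,\mathsf M_0)\le C\varepsilon$. For small $c_2$, the total variation distance is then at most $1/8$.

Let $Y$ be the number of negative entries of $\delta$, so that $\E Y=s/2$. After the perturbation, exactly $s-Y$ covariates are active. Let $V'=|[s]\setminus\hS|$. Since $|\hS|\ge s-V'$, the proportion of false discoveries is at least $(Y-V')/s$. Every component of $\mathsf M$ lies in $\cP(\rho_0)$, and so
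\[
\gamma\ge\frac12-\E_{\mathsf M}\frac{V'}s\ge\frac12-\frac18-\E_{\mathsf M_0}\frac{V'}s .
\]
The last expectation is the FNR at $\mathsf M_0$. It is therefore at least $3/8-1/9>1/4$. \qed

\end{document}
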